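# Possible Borda Winners over Partitioned Preferences Are Tractable Once Logarithmically Many Voters Use a Fixed Rating Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Possible-Winner problem we are given incomplete votes and must decide whether some completion elects a distinguished candidate. For the Borda rule the problem is NP-complete even over *partitioned* preferences, in which each voter ranks groups of tied candidates. The main source of such preferences is ratings on a fixed scale, where the number of groups is bounded. We show that a few such votes remove the hardness.

For every fixed $q$ there is a constant $C_q$ such that Possible-Winner for Borda is solvable in polynomial time over partitioned profiles with $m$ candidates in which at least $C_q\log m$ votes have at most $q$ groups. The other votes may be arbitrary partitioned preferences. For $q=2$, that is, for approval ballots, the same assumption yields a Hall-type characterization of the possible winners, which one maximum flow computation can test. The characterization fails for $q=3$, and the rule $(2,1,0,\dots,0)$ remains NP-complete on approval ballots.

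## 1 Introduction

Most voting rules expect complete rankings, while voters often supply much less. Konczak and Lang [16] proposed to ask which candidates can still win. In their Possible-Winner problem, every vote is a partial order, and we ask whether the votes have linear extensions under which a distinguished candidate $c$ is elected.

For arbitrary partial orders the problem is NP-complete under the Borda rule [19], and indeed under every pure scoring rule other than plurality and veto [3, 4]. Later work therefore restricted the votes, and Borda has resisted nearly every restriction. It remains hard for truncated ballots [2], for partial chains [6], and for votes with a bounded number of undetermined pairs [9]. It is hard even when two votes are empty and all the others are complete [5, 8]. The known tractable cases include a constant number of candidates [18] and the addition of new candidates to complete votes [7].

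Kenig [15] studied *partitioned preferences*, in which a voter ranks groups of incomparable candidates. She gave a network flow algorithm for $2$-valued rules and for $(2,1,\dots,1,0)$, and she showed NP-completeness for rules with at least four values, Borda among them. Her motivating examples include five-star ratings and the four levels of interest that an online shop can observe. In these examples the number of groups is a small constant. The hardness reductions, in contrast, use votes with an unbounded number of groups, so they do not determine the complexity of the problem for ratings. Rankings that extend two-level votes have also been studied axiomatically, by Terzopoulou, Lang and Zwicker [17].

In this work we show that ratings make Borda tractable. If at least $C_q\log m$ voters use at most $q$ groups, then Possible-Winner can be decided in polynomial time, whatever partitioned votes the other voters submit. Up to the constant factor, this is the number of rating votes needed merely to tell the candidates apart: among fewer than $\log_q m$ such votes, some two candidates are always tied.

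The natural relaxation of the problem lets a voter break ties intransitively. It is a flow problem, related to the fractional relaxation of manipulation in [20], and it is not exact. Our main technical result is a *transfer theorem*. It states that a point can be moved between two frequently tied candidates, with all other scores unchanged, whenever the relaxation can move a sufficiently large constant number of points between them. Repeated transfers turn any instance into an equivalent one that dynamic programming can solve. We borrow two ideas from graph algorithms: Karger's sampling of cuts [14], and the use of cutwidth for digraphs of bounded independence number, as in Fradkin and Seymour [10].

## 2 Preliminaries

### 2.1 Orders and rankings

Let $\mathcal C$ be a set of $m\ge 3$ candidates. A *partitioned vote* $A_1\succ\dots\succ A_k$ is an ordered partition of $\mathcal C$ into *parts*. It is *$q$-level* if $k\le q$. Thus ratings on a scale with $q$ grades are $q$-level, and approval ballots are $2$-level. An *extension* of the vote ranks the candidates within each part and keeps the order of the parts. A *partitioned profile* is a list of partitioned votes, and an extension of the profile extends every vote.

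### 2.2 Elections

Under the Borda rule, a ranking gives each candidate one point for every candidate ranked below it. A candidate *co-wins* if its total score is maximal, and *wins* if it is the only co-winner. It is a *possible winner (co-winner)* if it wins (co-wins) in some extension. We write $s^{\max}(c)$ for the largest score of $c$ in an extension. For $X\subseteq\mathcal C$, we write $s^{\min}(X)$ for the smallest combined score of $X$ in an extension.

### 2.3 Block systems

A *block system* is a set $V$ of *vertices* together with a list of subsets of $V$, called *blocks*. Repetitions are allowed. Its *multigraph* has one edge for each block and each pair of vertices in that block.

An *ordering* $\pi$ ranks every block from top to bottom. A *position* always means a position in a particular block. The ordering turns each edge into an *arc* $a\to b$, directed from the upper vertex to the lower one. The *span* of the arc consists of the positions from $a$ to $b$, inclusive, and its *length* is the distance between these two positions. Orderings are exactly the orientations of the multigraph with no cyclic triangle inside a block.

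We write $y_\pi$ for the out-degree vector of $\pi$, and call such vectors *realizable*. For $y\in\mathbb Z^V$ and $X\subseteq V$, put $y(X)=\sum_{a\in X}y(a)$ and

$$\sigma_y(X)=y(X)-\sum_{\text{blocks }B}\binom{|B\cap X|}{2},\qquad \lambda_y(a,b)=\min\{\sigma_y(X):a\in X,\ b\notin X\}.$$

In every orientation with out-degree vector $y$, exactly $\sigma_y(X)$ arcs leave $X$. We abbreviate $\sigma_{y_\pi}$ to $\sigma_\pi$. Let $\mathbf 1_a$ be the unit vector of $a$, and let $[a\to b]=\mathbf 1_b-\mathbf 1_a$. We use two facts repeatedly.

**(F1)** Swapping the ends of an arc $a\to b$ of length $\ell$ adds $\ell\,[a\to b]$ to $y_\pi$. The effects of swaps on disjoint pairs of positions add up.

**(F2)** If an arc of length $\ell$ leaves $X$, then its span contains at least $\ell$ arcs that leave $X$, one of which has length $1$. Indeed, every interior vertex forms a leaving arc with one of the two ends.

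**Lemma 1.** *Given a partitioned profile and a candidate $c$, let $V=\mathcal C\setminus\{c\}$, and take as blocks the parts of all votes, with $c$ deleted. Let $s_0(a)$ be the number of candidates in parts below that of $a$, summed over all votes, and let $u(a)=s^{\max}(c)-s_0(a)$. Then $c$ is a possible co-winner if and only if some realizable $y$ satisfies $y\le u$. The same holds for possible winners, with $u(a)-1$ in place of $u(a)$.*

*Proof.* As observed in [15], we may assume that $c$ is first in each of its parts, because swapping it there raises no other score. Then $c$ scores $s^{\max}(c)$, and each $a\in V$ scores $s_0(a)+y_\pi(a)$. ∎

## 3 Summary of Results

**Theorem 2.** *For every $q$ there is a constant $C_q$ with the following property. Over partitioned profiles with $m$ candidates that contain at least $C_q\log m$ votes that are $q$-level, one can decide in polynomial time whether $c$ is a possible Borda winner, and likewise whether it is a possible Borda co-winner.*

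**Theorem 3.** *There is a constant $C$ with the following property. If a partitioned profile contains at least $C\log m$ votes that are $2$-level, then $c$ is a possible Borda co-winner if and only if*

$$s^{\min}(X)\le |X|\cdot s^{\max}(c)\quad\text{for all }X\subseteq\mathcal C\setminus\{c\}.\tag{1}$$

*For possible winners, replace $s^{\max}(c)$ by $s^{\max}(c)-1$. Either condition can be tested by one maximum flow computation.*

Section 5 shows that Theorem 3 does not extend to $3$-level votes, and that Theorem 2 does not extend to all scoring rules unless P = NP.

The constants are large, and the degree of the polynomial in Theorem 2 depends on $q$. Some lower bound on the number of $q$-level votes is necessary unless P = NP, since two do not suffice [5, 8]. We do not know whether a number depending only on $q$ suffices. The complexity also remains open for profiles that consist of fewer than $C_q\log m$ votes, all of them $q$-level.

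## 4 Tractability

Fix $q\ge2$ and a block system with $M\ge 2$ vertices. Put

$$E=\lceil128(q+4)\ln M\rceil,\qquad K=\kappa E,\qquad N=q(q+1)K,$$

where $\kappa$ is a positive integer, depending only on $q$, that is chosen in the proof of Theorem 9.

A *$q$-pool* consists of $N$ disjoint sublists of the blocks, each of which partitions $V$ into at most $q$ blocks. We call these sublists *pool votes*. A pair of vertices is *strong* if it shares a block in at least $2K$ pool votes. Every pool vote ties two of any $q+1$ vertices, and $N=2K\binom{q+1}2$. Hence:

**(F3)** Among any $q+1$ vertices, some pair is strong.

Section 4.1 shows that the pool can move points across large cuts. Section 4.2 shows how to move points across small cuts, at the price of errors that we call debts. Section 4.3 keeps these errors sparse enough for the pool to correct them. Two proofs are deferred to the appendix.

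### 4.1 Adjacent swaps

Suppose that the system has a $q$-pool. An *exit* of $X$ under $\pi$ is an arc of length $1$, in a pool vote, that leaves $X$. Let $\mathrm{ex}_\pi(X)$ be the number of exits. The next lemma is proved in the appendix.

**Lemma 4.** *For every ordering $\pi$ there is a set $D$ of arcs of length $1$, with pairwise disjoint spans, such that every $X$ with $\mathrm{ex}_\pi(X)\ge E$ is left by at least $\mathrm{ex}_\pi(X)/8$ arcs of $D$.*

**Corollary 5.** *Let $\delta\in\mathbb Z^V$ satisfy $\delta(V)=0$ and $\mathrm{ex}_\pi(X)\ge E\cdot\delta(X)$ for all $X$. Then $y_\pi-\delta$ is realizable.*

*Proof.* Since $E\ge8$, every $X$ is left by at least $\delta(X)$ arcs of $D$. By the max-flow min-cut theorem, some subset of $D$ has net outflow $\delta(a)$ at every vertex $a$. Swap the ends of these arcs and apply (F1). ∎

### 4.2 Chains and debts

This subsection concerns arbitrary block systems and uses no pool.

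Suppose that $V$ is partitioned into $t$ linearly ordered *chains*, some possibly empty. We write $a\rhd b$, and say that $a$ is *senior* and $b$ is *junior*, if $a$ precedes $b$ in a chain. A *link* is a pair of consecutive vertices of a chain. An *ideal* is a set that contains all juniors of its members. An arc $a\to b$ is *inverted* if $b\rhd a$.

A *debt* is a nonnegative integer combination of vectors $\mathbf 1_a-\mathbf 1_b$ with $a\rhd b$. It has a unique such expression that uses only links, and the coefficient of a link is its *load*. An ordering $\pi$ *covers* $y$ if $y_\pi-y$ is a debt. In words, the scores become $y$ once seniors have passed points to their juniors. In that case every ideal $X$ satisfies

$$\sigma_y(X)=\sigma_\pi(X)+\bigl(\text{total load of the links with exactly one end in }X\bigr).\tag{2}$$

Swapping the ends of an inverted arc adds a nonzero debt to $y_\pi$.

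We first need a way to send a bounded number of points along a very long arc. Color the positions $0,\dots,\ell$ with $t$ colors. A *$d$-route* is a sequence

$$0=p_1<p_1+d<p_2<p_2+d<\dots<p_k<p_k+d=\ell$$

in which $p_i+d$ and $p_{i+1}$ have the same color for every $i<k$. If this color is the same for two values of $i$, the terms between them can be dropped. So every route contains a route with $k\le t+1$.

Call $d$ *$f$-good* if every set of at most $f$ positions that is disjoint from $\{0,d,\ell-d,\ell\}$ is avoided by some $d$-route. The next lemma is proved in the appendix.

**Lemma 6.** *If $\ell\ge4P+(2P)^{t+1}$, then at most $2t(t+2f+1)+t$ primes in $(P,2P)$ are not $f$-good.*

**Lemma 7.** *For every $t$ there is an integer $S=S(t)$, with $S(2)=1$, for which the following holds. Let $x\ne x'$. Suppose that some ordering covers $y$, and that $\sigma_y(X)\ge S$ for every ideal $X$ with $x\in X$ and $x'\notin X$. Then some ordering covers $y+d\,[x\to x']$ for some integer $1\le d\le S$.*

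*Proof.* **The case $t=2$.** Let $\pi$ cover $y$. Starting from $x$, follow arcs of $\pi$, links towards the junior end, and links of positive load towards the senior end. By (2), the reachable set is an ideal with $\sigma_y=0$, so it contains $x'$. Reverse the arcs on a simple path from $x$ to $x'$. This gives an orientation whose out-degree vector exceeds $y+[x\to x']$ by a debt.

Among all such orientations, choose one with the largest total load. It has no inverted arc, since reversing one would increase the load. A cyclic triangle has two vertices in one chain, so it has the form $a\to a'\to b\to a$ with $a\rhd a'$. Reversing its last two arcs would add the debt $\mathbf 1_a-\mathbf 1_{a'}$. Hence there is no cyclic triangle, and the orientation is an ordering.

**The general case.** Let $h=2^t$ and $f=2h(t+1)$. Choose an integer $P$ such that $(P,2P)$ contains more than $h\bigl(2t(t+2f+1)+t\bigr)+(4h)^2$ primes. Put

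$$L=4P+(2P)^{t+1},\qquad F=2(f+4hP)+1,\qquad S=2tP+t^2FL^2.$$

Among the orderings that cover $y$, choose $\pi$ to maximize $(T_1,\dots,T_t)$ lexicographically, where $T_i$ is the total load on chain $i$. Then $\pi$ has no inverted arc. We define three kinds of *moves* between vertices.

- A *free move* follows a link towards its junior end, or follows a link of load at least $2P$ towards its senior end.
- A *long move* follows an arc of length at least $L$.
- A *bundle* leads from $a$ to $b$ if there are at least $F$ arcs $a'\to b'$ of length $1$ with $a\unrhd a'$ and $b'\unrhd b$.

The set $X$ reachable from $x$ by moves is an ideal. Each link with exactly one end in $X$ has load less than $2P$. Each arc leaving $X$ has length less than $L$. Fewer than $t^2F$ of these arcs have length $1$, because otherwise some pair of chains would give a bundle leaving $X$. By (F2) and (2), $\sigma_y(X)<S$. Therefore $x'\in X$. Fix a simple path of moves from $x$ to $x'$ with the fewest non-free moves.

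*Claim.* Let $Q$ be a subpath from $v$ to $v'$ with at most $h$ non-free moves. Then for some $1\le d<2P$, some ordering covers $y+d\,[v\to v']$. Its loads are at least those of $\pi$, except on links that $Q$ follows towards the senior end by free moves.

To prove the claim, note that the long moves of $Q$ have distinct end positions. Two long moves sharing a position would be consecutive and could be merged. Color the span of each long move by chains. For a prime $d\in(P,2P)$, call the positions $0,d,\ell-d,\ell$ of this span *forced*. Two forced positions of different moves coincide for at most one $d$. By Lemma 6 and the choice of $P$, some $d$ is $f$-good for every long move and makes all forced positions distinct.

For the long moves in turn, choose $d$-routes with at most $2(t+1)$ positions that avoid the earlier routes and the forced positions of the other moves. Each time, at most $f$ positions must be avoided. Then choose $d$ arcs from each bundle, so that all chosen positions are distinct. This is possible because at most $f+4hP$ positions are ever chosen, and each lies on at most two arcs of length $1$.

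Now swap every pair $(p_i,p_i+d)$ of every route, and swap the ends of every chosen arc. For a bundle from $a$ to $b$, the effect is $d\,[a\to b]$ plus a debt. The same is true for a long move, since $\pi$ has no inverted arc and so the vertex at $p_i+d$ is senior to the vertex at $p_{i+1}$. Summing along $Q$, the total effect is

$$d\,[v\to v']+(\text{a debt})-d\sum(\mathbf 1_a-\mathbf 1_b),$$

where the sum is over the links $a\rhd b$ that $Q$ follows from $b$ to $a$ by free moves. These links are distinct and have load at least $2P>d$. The claim follows.

If the whole path has at most $h$ non-free moves, we are done. Otherwise, the non-free moves split it into more than $2^t$ stretches, each within one chain. List the indices of these chains. A *return* is a pair of equal entries with only larger entries between them.

A list over $t$ indices with no return has fewer than $2^t$ entries. This follows by induction, because its smallest index occurs only once. So our list has a return. Take a closest one, with index $i$. The entries between its two ends contain no return. Hence the subpath from the end $v$ of the first stretch to the start $v'$ of the second has at most $h$ non-free moves. Its free moves lie in chains of index greater than $i$.

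We have $v'\rhd v$, since otherwise free moves would give a shortcut. Thus $d\,[v\to v']$ is itself a debt, and the ordering given by the claim covers $y$. It increases $T_i$ and decreases no $T_j$ with $j<i$. This contradicts the choice of $\pi$. ∎

Lemma 7 may rearrange a block completely and so create large debts. The next lemma limits the rearrangement.

**Lemma 8.** *Let $S=S(t)$ and $W=48tS$. Let $x\ne x'$, and suppose that $\sigma_\pi(X)\ge S$ for every ideal $X$ with $x\in X$ and $x'\notin X$. Then for some $1\le d\le S$ there is an ordering $\hat\pi$ that covers $y_\pi+d\,[x\to x']$ and has the following property: if an arc of $\pi$ is reversed in $\hat\pi$, then its span in $\pi$ contains no inverted arc of length at least $W$.*

*Proof.* We cut the blocks into pieces and apply Lemma 7 to the pieces.

**Choosing the cuts.** Let $r=4tS$. Number the positions of a block from the top, and let *gap* $p$ lie between positions $p$ and $p+1$. A gap is *typical* if every chain that occurs within $S$ positions on one side of it also occurs within $r$ positions on the other side.

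Consider $r-S$ consecutive gaps, each at least $r$ positions from the ends of the block. Suppose that a chain occurs within $S$ positions above one of them but not within $r$ positions below it. Then the chain's last occurrence above that gap is followed by $r$ positions without it. There is at most one such occurrence per chain in the range under consideration, and it accounts for at most $S$ gaps. The other direction is symmetric. So at most $2tS<r-S$ of these gaps are atypical.

Call a typical gap $p$ *eligible* if some inverted arc leads from a position at most $p-2r$ to a position greater than $p+2r$. In each block, choose a maximal family of eligible gaps that are pairwise at least $3r$ apart. We call these gaps *cuts*. The *zone* of a cut consists of the $r$ positions on each side of it.

An inverted arc of length at least $W=12r$ has an eligible gap among the $r$ gaps nearest its midpoint. By maximality, some cut lies within $3r$ of that gap. The zone of this cut lies strictly between the ends of the arc.

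Within each zone, sort the vertices of each chain among their own positions, with seniors on top. The resulting ordering $\pi_1$ covers $y_\pi$. The cuts divide its blocks into *pieces*.

**The cuts preserve the hypothesis.** Let $X$ be an ideal that is left by fewer than $S$ arcs of $\pi_1$ inside pieces. We show that no arc between different pieces leaves $X$. By (F2),

$$\text{every arc inside a piece that leaves }X\text{ has length less than }S.\tag{3}$$

Call a cut *crossed* if the piece above it meets $X$ and the piece below it is not contained in $X$. If an arc between pieces leaves $X$, then some cut $p$ is crossed.

By (3), a vertex of $X$ lies within $S$ positions above $p$. Since $p$ is typical and its zone is sorted, a junior of this vertex lies within $r$ positions below $p$, and this junior is in $X$. By (3) again, all positions beyond $p+2r$ in the lower piece belong to $X$. Symmetrically, a vertex outside $X$ lies within $r$ positions above $p$, and all positions up to $p-2r$ in the upper piece are outside $X$.

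Suppose that a later piece is not contained in $X$, and take the first such piece. The cut $p'$ on top of it is crossed, so a vertex outside $X$ lies within $r$ positions above $p'$. This is impossible, because $p'\ge p+3r$. Hence $X$ contains every position of the block beyond $p+2r$. Symmetrically, it contains no position up to $p-2r$.

The ends of the inverted arc that makes $p$ eligible remain in these two ranges under $\pi_1$. So its senior end is in $X$ and its junior end is not. This contradicts the assumption that $X$ is an ideal.

**Applying Lemma 7.** Let $w$ be the out-degree vector of the arcs of $\pi_1$ between different pieces. In the system whose blocks are the pieces, $\pi_1$ covers $y_\pi-w$. By (2) and what we just proved, the value $\sigma_{y_\pi-w}(X)$ in this system is at least $\min\{S,\sigma_\pi(X)\}$ for every ideal $X$. Apply Lemma 7 and concatenate the reordered pieces to obtain $\hat\pi$.

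If the span of an arc of $\pi$ contains an inverted arc of length at least $W$, then the ends of the arc lie on opposite sides of a zone. Their order is therefore unchanged in $\hat\pi$. ∎

### 4.3 The transfer theorem

**Theorem 9.** *Consider a block system with a $q$-pool, and let $S=S(q)$. Let $y$ be realizable, let $x\ne x'$, and suppose that $\lambda_y(x,x')\ge S$. If $\{x,x'\}$ is strong, or if $q=2$, then $y+[x\to x']$ is realizable.*

*Proof.* Let $\pi$ realize $y$. Call an ordered pair $(a,b)$ *heavy* if at least $K$ pool votes contain an arc $a\to b$. By (F2), every set that contains $a$ but not $b$ then has at least $K$ exits.

If $(x,x')$ is heavy, Corollary 5 proves the theorem. So we may assume that $(x',x)$ is heavy or that $q=2$. In the latter case $S=1$.

By (F3), the digraph of heavy pairs has no independent set of size $q+1$. The Gallai–Milgram theorem [11] states that the vertices of such a digraph can be partitioned into at most $q$ directed paths. We take these paths as chains, with $t=q$.

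The constants $\Lambda,\beta,\rho,\Delta,\Gamma,\omega$ defined below depend only on $q$, and not on $\kappa$. We choose $\kappa$ so large that

$$K\ge\omega(\Gamma+S)E+(\beta+2S)+2(E+9S+\Gamma).\tag{4}$$

**Step 1: levels.** Let $\Lambda=2S+1$, and call an arc *short* if its length is at most $\Lambda$. An arc of length greater than $S$ can be split into consecutive *steps*, which are arcs with lengths between $S+1$ and $\Lambda$. If the arc leaves $X$, so does one of its steps. By (F2), the span of that step contains at least $S+1$ short arcs leaving $X$. Hence every $X$ with $x\in X$ and $x'\notin X$ is left by at least $S$ short arcs.

Take $D$ from Lemma 4. Give the arcs of $D$ cost $0$ and the other short arcs cost $1$. Choose $S$ arc-disjoint simple paths of short arcs from $x$ to $x'$ with minimum total cost, and call their arcs *used*. By the optimality conditions for minimum cost flows [1], there is a function $\varphi:V\to\mathbb Z$ such that every short arc $a\to b$ satisfies

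$$\varphi(b)-\varphi(a)\ge\text{cost}\ \text{ if it is used},\qquad \varphi(b)-\varphi(a)\le\text{cost}\ \text{ if it is unused}.\tag{5}$$

We call $\varphi(a)$ the *level* of $a$, and of every position that $a$ occupies in $\pi$. Put $X_\theta=\{a:\varphi(a)\le\theta\}$.

Levels never decrease along the $S$ paths. So $\varphi(x)\le\varphi(x')$, and at most $S$ used arcs leave $X_\theta$. No unused arc of $D$ leaves $X_\theta$. Lemma 4 now gives

$$\mathrm{ex}_\pi(X_\theta)\le E+8S<K.\tag{6}$$

Consequently $\varphi(b)\le\varphi(a)$ for every heavy pair $(a,b)$, and each $X_\theta$ is an ideal.

**Step 2: a sparse system.** A position is *core* if it lies in the span of a used arc of cost $1$. It is *active* if it is core, or if a used arc of $D$ joins it to a core position. We claim that each level $\theta$ has at most $\beta=4S(\Lambda+1)$ active positions.

Call a used arc *rising* if it increases the level. At most $2S$ positions of level $\theta$ are ends of rising arcs. Consider any other core position of level $\theta$. Its vertex $v$ lies strictly inside the span of a used arc $a\to b$ of cost $1$. By (5), each of $a\to v$ and $v\to b$ increases the level by at most $1$, while $\varphi(b)\ge\varphi(a)+1$. So $\varphi(a)\in\{\theta-1,\theta\}$, and there are at most $2S$ such arcs $a\to b$. Thus level $\theta$ has at most $2S+2S\Lambda$ core positions. Every remaining active position is an end of a rising arc, or is paired by $D$ with a core position of the same level. This proves the claim.

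A *segment* is a maximal run of consecutive active positions. A used arc either lies in a segment, or is an arc of $D$ with two inactive positions. We call arcs of the second kind *outer*.

Let $U$ consist of $x$, $x'$ and the vertices that have an active position. It has at most $\beta+2$ vertices per level. The *sparse system* has vertex set $U$ and the following blocks:

- the segments, ordered as in $\pi$;
- for each maximal run of outer arcs on one of the $S$ paths, leading from $a$ to $b$, a block $\{a,b\}$ with $a$ on top.

The sparse system still has $S$ arc-disjoint paths from $x$ to $x'$. Restrict the chains to $U$ and apply Lemma 8 to it. Carry the result back to the original system by reordering the segments and, for each reversed block of the second kind, swapping all the outer arcs of its run. By (F1), the out-degrees change by the same vector in both systems. We obtain an ordering $\hat\pi$ and an integer $1\le d\le S$ such that

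$$\delta=y_{\hat\pi}-y-d\,[x\to x']$$

is a debt for the chains restricted to $U$.

**Step 3: the debt is small.** Let $a\to b$ be an arc in a segment that is reversed in $\hat\pi$ and satisfies $\varphi(a)\le\varphi(b)$. Let $I$ be its span in $\pi$. By Lemma 8, $I$ contains no inverted arc of length at least $W$. Put $\rho=q(\Lambda+1)(W+1)$. We first show that

$$\text{every arc }v\to v'\text{ in }I\text{ of length greater than }S\text{ has }\varphi(v')\le\varphi(v)+\rho.\tag{7}$$

Split this arc into steps. For $\varphi(v)\le\theta<\varphi(v')$, consider the first step that ends at a level above $\theta$. Its span contains at least $S+1$ short arcs leaving $X_\theta$. One of them is unused, so by (5) it starts at a position $w_\theta$ of level exactly $\theta$.

As $\theta$ grows, the chosen step never moves up the block, and each step contains at most $\Lambda+1$ positions. Hence $w_\theta$ is at least $W$ positions above $w_{\theta'}$ whenever $\theta'-\theta\ge(\Lambda+1)(W+1)$. If (7) fails, there are $q+1$ levels spaced in this way, and two of the corresponding vertices lie in one chain. The one that is lower in the block has the higher level, so it is the senior. This is an inverted arc of length at least $W$, a contradiction.

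By (7), every position of $I$ at distance greater than $S$ from both ends has its level in $[\varphi(a)-\rho,\varphi(a)+\rho]$. All positions of $I$ are active, so $|I|\le\Delta=2S+2+\beta(2\rho+1)$.

Say that an arc $a\to b$ of the sparse system *meets* $\theta$ if $\varphi(a)\le\theta\le\varphi(b)$. We claim that the number of reversed arcs that meet $\theta$ is at most

$$\Gamma=(\beta+S)\Delta^2+S(\beta+3).$$

If such an arc lies in a segment, its span contains a position of level $\theta$, or an arc of length $1$ that leads from below level $\theta$ to above it. There are at most $\beta$ such positions. By (5), such arcs of length $1$ are used, so there are at most $S$ of them. Since spans have at most $\Delta$ positions, this gives the first term. Among the blocks of the second kind, each path contributes at most $\beta+2$ arcs that start at level $\theta$, and at most one that starts lower and meets $\theta$. This gives the second term.

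Now take a link of the restricted chains, with junior end $v$ of level $\theta$. Let $X$ consist of $U\cap X_{\theta-1}$, the vertex $v$, and the juniors of $v$ in $U$. This set is an ideal, it omits the senior end of the link, and every arc leaving it meets $\theta$. Therefore

$$\text{the load of the link is at most }-\delta(X)\le\Gamma+S.\tag{8}$$

**Step 4: the pool changes little.** A vertex has at most $\beta$ active positions and lies on at most $2S$ used arcs. So for every heavy pair $(a,b)$, at least $K-\beta-2S$ pool votes still contain an arc $a\to b$ under $\hat\pi$.

Since $\delta(X_\theta)\le0$ and $\varphi(x)\le\varphi(x')$, we have $\sigma_{\hat\pi}(X_\theta)\le\sigma_\pi(X_\theta)$. At most $\Gamma+S$ arcs leaving $X_\theta$ were reversed: at most $\Gamma$ in segments, and at most $S$ outer arcs. So at most $\Gamma+S$ new arcs leave $X_\theta$. By (6) and (F2),

$$\text{under }\hat\pi\text{, at most }E+9S+\Gamma\text{ pool votes contain an arc leaving }X_\theta.\tag{9}$$

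**Step 5: paying the debt.** We must realize $y+[x\to x']=y_{\hat\pi}-\delta'$, where

$$\delta'=\delta+(d-1)(\mathbf 1_{x'}-\mathbf 1_x).$$

A *demand* is a link $(v,v')$ of the restricted chains with $v\rhd v'$, or the pair $(x',x)$ if $d>1$. By (8), $\delta'$ is a nonnegative combination of the vectors $\mathbf 1_v-\mathbf 1_{v'}$ over all demands, with coefficients at most $\Gamma+S$.

The ends of each demand are joined by a path of heavy pairs whose levels lie in the *range* $[\varphi(v'),\varphi(v)]$. For $(x',x)$ this holds because $d>1$ rules out $q=2$. Each level belongs to at most $\omega=\beta+q+3$ ranges.

Let $X\subseteq V$, and let $j$ be the number of demands $(v,v')$ with $v\in X$ and $v'\notin X$. Then $\delta'(X)\le(\Gamma+S)j$. Among these demands we can choose at least $j/\omega$ whose ranges are pairwise disjoint.

For each chosen demand $(v,v')$, take a heavy pair $(a,b)$ on its path with $a\in X$ and $b\notin X$. By Step 4 and (4), at least $\omega(\Gamma+S)E$ pool votes contain, under $\hat\pi$, an arc $a\to b$ and no arc leaving $X_{\varphi(v)}$ or $X_{\varphi(v')-1}$. In such a vote, every vertex in the span of $a\to b$ has its level in the range of the demand, and this span contains an exit of $X$. Since the ranges are disjoint, different demands give different exits. Thus

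$$\mathrm{ex}_{\hat\pi}(X)\ge j(\Gamma+S)E\ge E\cdot\delta'(X),$$

and Corollary 5 completes the proof. ∎

### 4.4 The algorithm

**Theorem 10.** *For fixed $q$, given a block system with a $q$-pool and a vector $y\in\mathbb Z^V$, one can decide in polynomial time whether $y$ is realizable.*

*Proof.* Use a maximum flow to find an orientation of the multigraph with out-degree vector $y$, and reject if there is none. The values $\lambda_y(a,b)$ are minimum cuts in this orientation, so they can be computed. Let $S=S(q)$.

**Spreading the scores.** Suppose that a strong pair has $\lambda_y(x,x')\ge S$ and $\lambda_y(x',x)\ge S$, where $y(x)\le y(x')$. Replace $y$ by $y'=y+[x\to x']$, and update the orientation by reversing a path from $x$ to $x'$. Since $\lambda_{y'}(x',x)\ge S$, Theorem 9 applies in both directions. So $y'$ is realizable if and only if $y$ is.

Each replacement increases $\sum_a y(a)^2$, which is at most the square of the number of edges. After polynomially many replacements, no such pair remains.

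**Finding small cuts.** Write $a\Rightarrow b$ if $a=b$ or $\lambda_y(a,b)\ge S$. This relation is transitive. A strong pair has at least $K\ge S$ parallel arcs in one direction, so it is now related in exactly one direction. By (F3), every class of mutually related vertices has at most $q$ members, and so does every set of pairwise unrelated vertices.

Order the classes as $Z_1,\dots,Z_k$ so that, whenever $a\Rightarrow b$, the class of $b$ is not later than that of $a$. Put $Y_i=Z_1\cup\dots\cup Z_i$. We claim that $\sigma_y(Y_i)\le q^2S$.

Choosing representatives of extremal classes, we find sets $A\subseteq Y_i$ and $A'\subseteq V\setminus Y_i$, each of size at most $q$, with the following property. Every $v\in Y_i$ has some $a\in A$ with $a\Rightarrow v$, and every $v'\notin Y_i$ has some $a'\in A'$ with $v'\Rightarrow a'$. For $a\in A$ and $a'\in A'$ we have $a\not\Rightarrow a'$. So some set $X_{a,a'}$ contains $a$, omits $a'$, and has $\sigma_y(X_{a,a'})<S$. This set contains every $v$ with $a\Rightarrow v$, and no $v'$ with $v'\Rightarrow a'$. Hence every arc leaving $Y_i$ leaves some $X_{a,a'}$, which proves the claim.

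**Dynamic programming.** A *state* at $i$ is an orientation of the edges between $Y_i$ and its complement in which at most $q^2S$ arcs leave $Y_i$. There are polynomially many states, and every ordering that realizes $y$ induces one state for each $0\le i\le k$.

Assign each triple of vertices in a block to the median of its three class indices. If a triple is assigned to $i$, then each of its edges crosses $Y_{i-1}$, crosses $Y_i$, or lies inside $Z_i$. The same holds for every edge incident with $Z_i$.

Call states at $i-1$ and $i$ *compatible* if they agree on their common edges, and the edges inside $Z_i$ can be oriented so that:

- every $a\in Z_i$ has out-degree $y(a)$;
- no triple assigned to $i$ is cyclic.

To test compatibility, process the blocks one at a time. Each has at most $2^{q^2}$ orientations inside $Z_i$, and it suffices to record the attainable out-degree vectors of the at most $q$ vertices of $Z_i$.

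The vector $y$ is realizable if and only if there is a sequence of states at $0,\dots,k$ in which consecutive states are compatible. This is a reachability problem of polynomial size. ∎

## 5 Hardness

We first show that the flow relaxation alone cannot prove Theorem 2.

**Example 11.** Let $\mathcal C=\{c,a_1,a_2,a_3\}$ and $k\ge1$. For each of the three cyclic shifts of $(a_1,a_2,a_3)$, take the following votes.

| Number of copies | Vote |
|---|---|
| $k$ | $\{a_1\}\succ\{c,a_2\}\succ\{a_3\}$ |
| $k+1$ | $\{a_1\}\succ\{a_2\}\succ\{c,a_3\}$ |

Add one vote in which all candidates are tied. Every vote is $3$-level. With $c$ first in each of its parts, $c$ scores $9k+6$. The other three candidates score $9k+5$, $9k+6$ and $9k+7$, in any order we choose. Thus (1) holds for every $k$, yet $c$ is not a possible co-winner.

Next we show that tractability depends on the rule. The reduction follows the pattern of those in [15], but uses no complete votes.

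**Proposition 12.** *Deciding whether $c$ is a possible co-winner under the rule $(2,1,0,\dots,0)$ is NP-complete, even if all votes are $2$-level and there are at least $m/2$ of them.*

*Proof.* Membership in NP is clear. We reduce from 3-Dimensional Matching [12]. We are given disjoint sets $\mathcal X,\mathcal Y,\mathcal Z$ of size $k$ and a set of triples $\mathcal S\subseteq\mathcal X\times\mathcal Y\times\mathcal Z$, and we ask whether $k$ of the triples cover all elements. Let $n_e\ge1$ be the number of triples that contain the element $e$.

We describe each vote by its upper part. For each triple $s=(x,y,z)$, create a candidate $y_s$ and two *main votes*, $\{x,y_s,z\}$ and $\{y_s,y\}$. Define

$$\mathrm{cap}(x)=2n_x-2,\quad \mathrm{cap}(y)=n_y+1,\quad \mathrm{cap}(z)=1,\quad \mathrm{cap}(y_s)=3.$$

Let $T$ be the least even number greater than all capacities. Add $T/2$ votes $\{c,g\}$ and, for each candidate $a$ with a capacity, $T-\mathrm{cap}(a)$ votes $\{a,g\}$. Here $g$ is a fresh dummy in every vote. There are at least $m/2$ votes in total.

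We may assume that $c$ is first in its votes, and that the dummy is first in the other added votes. So $c$ is a possible co-winner if and only if the main votes can be extended within the capacities. The capacities sum to $6|\mathcal S|$, the number of points in the main votes, so every capacity must be met exactly.

Given a matching, award $(0,2,1)$ points to $(x,y_s,z)$ and $(1,2)$ points to $(y_s,y)$ for each triple in it. For the other triples, award $(2,1,0)$ and $(2,1)$. This meets all capacities.

Conversely, suppose that all capacities are met. Each $y$ receives $2$ points in exactly one main vote. Select the $k$ corresponding triples. In the vote $\{x,y_s,z\}$, candidate $y_s$ receives $2$ points if $s$ is selected and $1$ point otherwise. So each $z$ obtains its single point from a selected triple. Hence the selected triples award $(0,2,1)$, and the others award $(2,1,0)$. The capacity of $x$ now forces $x$ to lie in exactly one selected triple, so the selected triples form a matching. ∎

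## 6 Putting it all together

*Proof of Theorem 2.* Form the block system and the vector $u$ of Lemma 1. We must decide whether some realizable vector is at most $u$. Let $R=\sigma_u(V)$, which is polynomially bounded, and reject if $R<0$.

Add a new vertex $z$ and, for each $a\in V$, add $R$ copies of the block $\{a,z\}$. Put $y(a)=u(a)$ for $a\in V$, and $y(z)=(|V|-1)R$. If $y_\pi\le u$, then the differences $u(a)-y_\pi(a)$ are nonnegative and sum to $R$. Placing $a$ above $z$ in that many copies realizes $y$. Conversely, an ordering that realizes $y$ restricts to an ordering with $y_\pi\le u$.

The new system has $m$ vertices. For suitable $C_q$, the profile has enough $q$-level votes to form a $(q+1)$-pool, once we add a singleton block $\{z\}$ to each of them. Theorem 10 now applies. ∎

*Proof of Theorem 3.* Condition (1) is clearly necessary. In the system of Lemma 1,

$$s^{\min}(X)=s_0(X)+\sum_B\binom{|B\cap X|}2,$$

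so (1) says that $\sigma_u(X)\ge0$ for all $X$. By Hakimi's theorem [13], this holds if and only if the multigraph has an orientation with out-degree vector $y^*\le u$. One maximum flow tests this: each edge sends one unit to one of its ends, and vertex $a$ accepts at most $u(a)$ units.

It remains to show that $y^*$ is realizable. For suitable $C$, the system has a $2$-pool. Choose an ordering $\pi$ that minimizes $\|y_\pi-y^*\|_1$. If the two vectors differ, then $y_\pi(x)>y^*(x)$ for some $x$. The set $X$ reachable from $x$ along arcs of $\pi$ has $\sigma_\pi(X)=0\le\sigma_{y^*}(X)$. So $X$ contains a vertex $x'$ with $y_\pi(x')<y^*(x')$, and $\lambda_{y_\pi}(x,x')\ge1=S(2)$. By Theorem 9, $y_\pi+[x\to x']$ is realizable, contradicting the choice of $\pi$.

The proof for possible winners is the same, with $u-1$ in place of $u$. ∎

## References

1. R. Ahuja, T. Magnanti, J. Orlin. *Network Flows.* Prentice Hall, 1993.
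2. D. Baumeister, P. Faliszewski, J. Lang, J. Rothe. Campaigns for lazy voters: truncated ballots. AAMAS 2012.
3. D. Baumeister, J. Rothe. Taking the final step to a full dichotomy of the possible winner problem in pure scoring rules. *Inf. Process. Lett.*, 2012.
4. N. Betzler, B. Dorn. Towards a dichotomy for the possible winner problem in elections based on scoring rules. *J. Comput. Syst. Sci.*, 2010.
5. N. Betzler, R. Niedermeier, G. Woeginger. Unweighted coalitional manipulation under the Borda rule is NP-hard. IJCAI 2011.
6. V. Chakraborty, P. Kolaitis. The complexity of possible winners on partial chains. arXiv:2002.12510.
7. Y. Chevaleyre, J. Lang, N. Maudet, J. Monnot, L. Xia. New candidates welcome! Possible winners with respect to the addition of new candidates. *Math. Soc. Sci.*, 2012.
8. J. Davies, G. Katsirelos, N. Narodytska, T. Walsh. Complexity of and algorithms for Borda manipulation. AAAI 2011.
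9. P. Dey, N. Misra. On the exact amount of missing information that makes finding possible winners hard. MFCS 2017.
10. A. Fradkin, P. Seymour. Edge-disjoint paths in digraphs with bounded independence number. *J. Combin. Theory Ser. B*, 2015.
11. T. Gallai, A. Milgram. Verallgemeinerung eines graphentheoretischen Satzes von Rédei. *Acta Sci. Math. (Szeged)*, 1960.
12. M. Garey, D. Johnson. *Computers and Intractability.* Freeman, 1979.
13. S. L. Hakimi. On the degrees of the vertices of a directed graph. *J. Franklin Inst.*, 1965.
14. D. Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.*, 1999.
15. B. Kenig. The complexity of the possible winner problem over partitioned preferences. arXiv:1802.09001.
16. K. Konczak, J. Lang. Voting procedures with incomplete preferences. IJCAI Workshop on Advances in Preference Handling, 2005.
17. Z. Terzopoulou, J. Lang, W. Zwicker. Approval compatible voting rules. *Soc. Choice Welf.*, doi:10.1007/s00355-025-01588-9.
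18. T. Walsh. Uncertainty in preference elicitation and aggregation. AAAI 2007.
19. L. Xia, V. Conitzer. Determining possible and necessary winners given partial orders. *J. Artif. Intell. Res.*, 2011.
20. L. Xia, V. Conitzer, A. Procaccia. A scheduling approach to coalitional manipulation. EC 2010.

## Appendix

*Proof of Lemma 4.* Mark each arc of length $1$ in the pool independently with probability $1/2$. Put a marked arc in $D$ unless the arc of length $1$ immediately above it is also marked. The arcs of $D$ then have disjoint spans.

Let $X$ have $j\ge E$ exits. Two exits never share a position, so their memberships in $D$ depend on disjoint sets of marks. These events are therefore independent, and each has probability at least $1/4$. By the Chernoff bound, the probability that fewer than $j/8$ exits lie in $D$ is at most $e^{-j/32}$.

We now count the sets with $j$ exits. In at least half of the pool votes, such a set has at most $2j/N$ exits. In each of these votes it is a union of at most $q+2j/N$ intervals, because every maximal interval ends at an exit or at the bottom of a block. A single vote admits at most $M^{2(q+2j/N)}$ such unions. By double counting, and since $N\ge256\ln M$, the number of sets with $j$ exits is at most

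$$2M^{2q+4j/N}\le 2M^{2q}e^{j/64}.$$

The probability that some set violates the lemma is therefore at most

$$2M^{2q}\sum_{j\ge E}e^{-j/64}\le130\,M^{2q}e^{-E/64}\le130\,M^{-8}<1.\qquad∎$$

*Proof of Lemma 6.* Let $d\in(P,2P)$ be a prime that is not $f$-good, and let $\Phi$ be a set of positions witnessing this. Let $A_d$ be the set of positions $p$ for which there is a sequence

$$0=p_1<p_1+d<\dots<p_i<p_i+d<p_{i+1}=p,\qquad i\ge1,$$

that satisfies the color condition of a route and whose terms before $p$ avoid $\Phi$. This set has the following properties.

- If $p\in A_d$, then every later position of the same color is in $A_d$.
- $A_d$ contains every position after $d$ that has the color of $d$.
- $\ell-d\notin A_d$, since otherwise a route would avoid $\Phi$. Hence $A_d$ contains no earlier position with the color of $\ell-d$.

Call $p\le\ell-d$ a *break* if $p\in A_d$ and $p+d\notin A_d$. If $p$ is a break and neither $p$ nor $p+d$ is in $\Phi$, then all positions after $p+d$ with its color are in $A_d$. So $p+d$ is the last position of its color outside $A_d$. Hence there are at most $g=t+2f$ breaks.

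Discard $d$ if the color of position $d$ occurs at most $g$ times in $(d,2P)$, or if the color of position $\ell-d$ occurs at most $g$ times in $(\ell-2P,\ell-d)$. At most $2t(g+1)$ primes are discarded.

For a remaining $d$, the set $A_d$ has $g+1$ positions in $(d,2P)$, and they are distinct modulo $d$. One of their residue classes contains no break. Within $J=[2P,\ell-2P]$, this class lies entirely in $A_d$. Likewise, there are $g+1$ positions in $(\ell-2P,\ell-d)$ outside $A_d$, and so some residue class lies entirely outside $A_d$ within $J$.

Suppose that $t+1$ primes $d_1,\dots,d_{t+1}$ remain. The length of $J$ is at least their product. By the Chinese remainder theorem, there are positions $v_1,\dots,v_{t+1}\in J$ such that $v_i\in A_{d_j}$ if and only if $i=j$. Two of them have the same color, say $v_i<v_j$. Then $v_i\in A_{d_i}$ implies $v_j\in A_{d_i}$, a contradiction. So at most $t$ primes remain, and the lemma follows. ∎
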